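# Robust Poisson regression with missing responses needs the propensity score: a lower bound for polynomial-time estimators under subexponential LWE

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62F35, 62J12, 68Q17

*Keywords:* Computational lower bounds; Generalized linear models; Missing data; Propensity score; Robust estimation

## Abstract

When the responses of a generalized linear model are missing at random, likelihood inference can ignore the propensity score. We show that robust inference may still need it, for a computational reason. Suppose that the covariates are correctly recorded and that, at every covariate value, the response is observed with probability at least $p_0$ and contaminated with probability at most $\eta\le 1/8$. Covariates and coefficients obey polynomial norm bounds, and Poisson means are bounded by a large enough constant. The error is the population average of the total variation distance between the fitted and true response distributions. An exhaustive search on the complete cases attains the optimal bias, of order $\eta$, without the propensity. In the Poisson model, a one-pass estimator does the same when the propensity is known. Our main result assumes subexponential hardness of learning with errors (LWE). It states that, when the propensity is unknown and the dimension grows, the best worst-case bias attainable in polynomial time has exact order $\min\{1,\eta/p_0\}$, even if the covariates of the nonrespondents are used. For the log–Gamma model with known shape, there is no such gap.

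## 1. Introduction

Poisson and Gamma regression are the usual generalized linear models for counts and for positive skewed responses. A few wrong responses can ruin their maximum likelihood fits. Resistant alternatives were given by Künsch et al. [15], Cantoni and Ronchetti [7] and Valdora and Yohai [20], among others, and finite-sample guarantees by Baraud and Chen [3] and Awasthi et al. [2].

Bianco et al. [4] studied these models when some responses are missing at random. They proposed a *simplified* estimator, computed on the complete cases, and a *propensity* estimator, which weights each complete case by the inverse of its probability of being observed. The second was meant to reduce the bias caused by the missingness. However, it was less efficient in their comparisons, and the two behaved alike under the contamination that they simulated. Since the missingness is ignorable in the sense of Rubin [18], one may ask whether a robust estimator has any use for the propensity. Robins and Ritov [17] proved that the propensity can be indispensable when the regression function is unrestricted, but their argument does not apply to a parametric regression.

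Three recent works bear on this question. Chen et al. [9] gave polynomial-time estimators with nearly optimal bias for linear regression with arbitrary covariates and contaminated responses, none of them missing. For Gaussian linear regression, Diakonikolas et al. [11] gave evidence that a bias of smaller order than the contamination level cannot be reached in polynomial time. Amortila et al. [1] showed that a change in the covariate distribution amplifies the misspecification bias of least squares. They removed the amplification with a procedure that does not appear tractable, and left the computational question open. Their statistician sees nothing of the new covariate distribution. With missing responses more is available, since the covariates of all units are recorded and can be used to learn the propensity or to balance the sample.

We prove that, for Poisson regression, this extra information does not help in the worst case. Let $\eta$ bound the contamination at every covariate value, let $p_0$ bound the propensity from below, and assume the bounds on norms and means given in Section 3. With unlimited computation, a bias of order $\eta$ is attainable from the complete cases alone. With the propensity, it is attainable in one pass over the data. Without the propensity, and under a subexponential LWE assumption, every polynomial-time estimator has worst-case bias of order at least $\min\{1,\eta/p_0\}$ as the dimension grows. A simplified estimator attains this order. The lower bound holds for fixed $\eta$ and $p_0$ and for every polynomial sample size. In contrast, for the log–Gamma model with known shape, two convex programs attain a bias of order $\eta$ with no knowledge of the propensity.

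Section 2 defines the estimators, and Section 3 bounds their risks. The main theorem is in Section 4, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2. Robust inference

### 2.1. The model and the loss

Let $F_u$ be either the Poisson distribution with mean $e^u$ or the Gamma distribution with mean $e^u$ and known shape $\tau$. Write $f(y,u)$ for its density, $d_{\rm TV}$ for total variation distance, and $d(u,u')=d_{\rm TV}(F_u,F_{u'})$.

We observe $n$ independent copies of $(\mathbf x,\delta,\delta y)$, where $\mathbf x\in\mathbb R^k$ has distribution $G$ and $\delta$ indicates that $y$ is observed. Given $\mathbf x$, the variables $\delta$ and $y$ are independent, $P(\delta=1|\mathbf x)=p(\mathbf x)$ is the propensity, and $y$ has distribution $Q_{\mathbf x}$. The central model is $Q_{\mathbf x}=F_{\mathbf x^{\rm T}\boldsymbol\beta}$. Under gross errors in the responses,

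$$Q_{\mathbf x}=(1-\eta)F_{\mathbf x^{\rm T}\boldsymbol\beta}+\eta R_{\mathbf x},\tag{1}$$

where $R_{\mathbf x}$ is an arbitrary distribution on the same sample space.

The loss of a fit $\mathbf b$ is

$$L(\mathbf b)=\int d(\mathbf x^{\rm T}\mathbf b,\mathbf x^{\rm T}\boldsymbol\beta)\,dG(\mathbf x).\tag{2}$$

The average runs over respondents and nonrespondents. It bounds the mean error of any fitted probability, such as those used to impute a response or to flag it as an outlier.

The estimators use three known constants: the contamination level $\eta>0$, a lower bound $p_0>0$ on the propensity and, in the Poisson case, an upper bound $a\ge2$ on the mean. Throughout, $C$ denotes a constant that depends only on $a$ or $\tau$.

### 2.2. An exhaustive simplified estimator

Let $\mathcal N$ be a $1/(n\sqrt k)$-net of the unit ball, with at most $(3n\sqrt k)^k$ points. For $\mathbf b,\mathbf b'\in\mathcal N$, put $u=\mathbf x^{\rm T}\mathbf b$, $u'=\mathbf x^{\rm T}\mathbf b'$ and $\sigma(y)=\frac12\operatorname{sign}\{f(y,u)-f(y,u')\}$. Define

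$$t_{\mathbf b,\mathbf b'}(\mathbf x,y)=\mathbf 1\{d(u,u')>2\eta\}\Big[\sigma(y)-\tfrac12\int\sigma\,d(F_u+F_{u'})\Big],\qquad T_n(\mathbf b,\mathbf b')=\frac1n\sum_{i=1}^n\delta_i\,t_{\mathbf b,\mathbf b'}(\mathbf x_i,y_i).$$

The estimator $\widehat{\boldsymbol\beta}_{\rm E}$ maximizes $\min_{\mathbf b'\in\mathcal N}T_n(\mathbf b,\mathbf b')$ over $\mathbf b\in\mathcal N$. It combines the comparisons of Yatracos [21] with the idea, due to Amortila et al. [1], of comparing two fits only where they disagree. It uses neither $p$ nor the covariates of the nonrespondents, but its cost is exponential in $k$.

### 2.3. The Poisson regression model

Let $\eta\le1/8$, and consider the bounded score

$$\psi(y,u)=F_u\{j:j>y\}-F_u\{j:j<y\}.$$

Let $u_0$ be the smallest solution of $d(u-\log2,u)=2\eta$, and let $u_1=\log a$. For $u_0\le u\le u_1$, define $\Delta(u)\in(0,\log2]$ by $d(u-\Delta(u),u)=2\eta$. Set

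$$\Psi(y,u)=\begin{cases}\psi(y,u_0)/(u_0-u+\log2)&\text{if }u<u_0,\\ \psi(y,u)/\Delta(u)&\text{if }u_0\le u\le u_1,\\ 1/\Delta(u_1)&\text{if }u>u_1.\end{cases}$$

The first line adapts the inverse-margin weights used for noisy classification by Chandrasekaran et al. [8]. The following lemma takes the place of Fisher-consistency.

**Lemma 2.1.** *The function $\Psi$ is well defined and $|\Psi|\le a/(2\eta)$. If $u^*\le\log a$ and $d_{\rm TV}(Q,F_{u^*})\le\eta$, then, for every $u\in\mathbb R$,*

$$(u-u^*)\,\mathbb E_Q\Psi(y,u)\ge d(u,u^*)-26\eta.\tag{3}$$

Given a working propensity $\widetilde p$, put $K=a\sqrt k/(2\eta\sqrt{p_0})$, start from $\mathbf b_1=\mathbf 0$ and compute

$$\mathbf b_{i+1}=\mathbf b_i-\frac{\mathbf g_i}{K\sqrt n},\qquad \mathbf g_i=\frac{\delta_i}{\widetilde p(\mathbf x_i)}\Psi(y_i,\mathbf x_i^{\rm T}\mathbf b_i)\,\mathbf x_i.\tag{4}$$

The estimator $\widehat{\boldsymbol\beta}_{\rm P}$ is one of $\mathbf b_1,\dots,\mathbf b_n$, chosen uniformly at random. It is a propensity estimator when $\widetilde p=p$ and a simplified estimator when $\widetilde p\equiv1$.

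### 2.4. The log–Gamma regression model

Let $\rho_T(e)=\{e^2-(|e|-T)_+^2\}/2$ be Huber's loss, and let $\psi_T=\rho_T'$. Under $F_u$, the distribution of $\log y-u$ does not depend on $u$ and has a finite mean. We can therefore fix $T$ and $c_T$, depending only on $\tau$, so that $e=\log y-c_T-u$ satisfies

$$\mathbb E\psi_T(e)=0,\qquad P(|e|>T)\le1/8.\tag{5}$$

Put $B=\sqrt{k/\eta}$ and $\chi_i=\mathbf 1\{\|\mathbf x_i\|\le B\}$. Let $z_i$ be $\log y_i-c_T$, clipped to $[-B-T-1,B+T+1]$.

* *Step 1.* Let $\boldsymbol\Sigma_n=n^{-1}\sum_i\chi_i\mathbf x_i\mathbf x_i^{\rm T}$, where the sum includes the nonrespondents. Choose weights with $0\le w_i\le\delta_i\chi_i/(np_0)$ and $\sum_iw_i\le2$ that minimize the Frobenius distance between $\mathbf W=\sum_iw_i\mathbf x_i\mathbf x_i^{\rm T}$ and $\boldsymbol\Sigma_n$.

* *Step 2.* Keep the units with $w_i>0$. Minimize $\sum_iw_is_i$ over a vector $\mathbf b$, a matrix $\mathbf M\succeq\mathbf b\mathbf b^{\rm T}$ with $\operatorname{tr}\mathbf M\le1$, numbers $s_i$, and nonnegative polynomials $\omega_i$ of degree at most two, subject to

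$$s_i\ge\rho_T(z_i-\mathbf x_i^{\rm T}\mathbf b),\tag{6}$$

$$2s_i+\omega_i(t)\ge z_i^2-2z_i\mathbf x_i^{\rm T}\mathbf b+\mathbf x_i^{\rm T}\mathbf M\mathbf x_i\quad\text{whenever }|t-z_i|\le T,\tag{7}$$

$$\sum_iw_i\omega_i(\mathbf x_i^{\rm T}\mathbf v)\le\tfrac14\{\operatorname{tr}(\mathbf{WM})-2\mathbf v^{\rm T}\mathbf W\mathbf b+\mathbf v^{\rm T}\mathbf W\mathbf v\}+\eta^2(1+\|\mathbf v\|^2)\quad\text{for all }\mathbf v\in\mathbb R^k.\tag{8}$$

The estimator $\widehat{\boldsymbol\beta}_{\rm B}$ is the $\mathbf b$ component of a solution.

Step 1 is a calibration in the spirit of Deville and Särndal [10]. Constraint (8) is a convex form of the spectral condition of Chen et al. [9]: the units treated as outliers may carry only a fraction of the design in each direction. Nonnegativity of a quadratic on an interval, or on the whole space, can be written as a linear matrix inequality. Hence both steps are semidefinite programs of polynomial size.

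## 3. Risk bounds

Let $\mathcal P_k$ be the set of all $(G,p,Q,\boldsymbol\beta)$ that satisfy the following assumptions.

**A1.** $p(\mathbf x)\ge p_0$ almost surely.

**A2.** $d_{\rm TV}(Q_{\mathbf x},F_{\mathbf x^{\rm T}\boldsymbol\beta})\le\eta$ almost surely.

**A3.** $\|\boldsymbol\beta\|\le1$ and $\mathbb E\|\mathbf x\|^2\le k$. In the Poisson model, also $\exp(\mathbf x^{\rm T}\boldsymbol\beta)\le a$ almost surely.

**Remark 3.1.** Model (1) satisfies **A2**. Any polynomial bounds on $\|\boldsymbol\beta\|$ and $\mathbb E\|\mathbf x\|^2$ reduce to those in **A3** by rescaling and adding zero coordinates. No lower bound is placed on the Poisson mean or on the eigenvalues of the design.

**Proposition 3.1.** *In both models, under **A1**–**A3**,*

$$\mathbb E L(\widehat{\boldsymbol\beta}_{\rm E})\le2\eta+\frac C{p_0}\sqrt{\frac{k\log(3nk)}n}.$$

**Proposition 3.2.** *In the Poisson model, assume **A1**–**A3** with $\eta\le1/8$. If $p\le\widetilde p\le\Gamma p$, then*

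$$\mathbb E L(\widehat{\boldsymbol\beta}_{\rm P})\le\Gamma\Big(26\eta+\frac a{2\eta}\sqrt{\frac k{np_0}}\Big).$$

*One may take $\Gamma=1$ for the propensity estimator and $\Gamma=1/p_0$ for the simplified one.*

**Proposition 3.3.** *In the log–Gamma model with known shape, under **A1**–**A3** with $\eta\le1/8$,*

$$\mathbb E L(\widehat{\boldsymbol\beta}_{\rm B})\le C\Big(\eta+\frac{k^2}{np_0\eta^6}\Big).$$

**Remark 3.2.** In each bound, the second term is at most the first for a polynomial sample size, which we have not tried to optimize. The order $\eta$ cannot be improved. Indeed, for large $k$, the class contains two constant predictors $u,u'$ with $d(u,u')=\eta$. Both are compatible with $Q_{\mathbf x}\equiv F_u$, so every estimator has maximum risk at least $\eta/2$.

## 4. The cost of an unknown propensity

### 4.1. The lower bound

Proposition 3.3 suggests that some use of the nonrespondents' covariates might also remove the factor $1/p_0$ in the Poisson model. We rule this out under an assumption on the LWE problem of Regev [16].

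In dimension $\ell$, a secret $\mathbf s$ is drawn once, uniformly from $\{-1,1\}^\ell$. An *LWE sample* is a pair $(\mathbf A,t)$, where $\mathbf A$ is uniform on $\{0,\dots,q-1\}^\ell$ and $t=\mathbf A^{\rm T}\mathbf s+e\bmod q$, with an independent integer error $e$. In a *null sample*, $t$ is instead uniform and independent of $\mathbf A$.

**H.** There exist $c>1/2$, moduli with $\ell^2\le q\le\ell^{O(1)}$, and error distributions with $\mathbb E|e|=o(q)$ for which the following holds. For every randomized algorithm with running time at most $2^{\ell^c}$, the probabilities of answering 1 on independent LWE samples and on independent null samples differ by $o(1)$ as $\ell\to\infty$.

**Remark 4.1.** Binary secrets are as hard as uniform ones, up to a logarithmic loss in dimension and a polynomial increase in noise [5]. For standard parameters, such as $q=\ell^3$ and Gaussian errors of width $\ell$, the best known attacks take time $2^{\ell^{1-o(1)}}$; see Kirchner and Fouque [14]. Subexponential LWE assumptions also underlie the lower bounds for classification in [12,19].

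Besides the loss (2), we consider the proportion of the population with a positive count under the central model,

$$\vartheta=\int\{1-\exp(-e^{\mathbf x^{\rm T}\boldsymbol\beta})\}\,dG(\mathbf x).$$

**Theorem 4.1.** *Assume **H**. In the Poisson model, fix $0<\eta<1/2$, $0<p_0\le1$ and $a>6$. Consider randomized estimators whose sample size and running time are polynomial in $k$. They receive the whole sample, including the covariates of the nonrespondents, and they may know $\eta$, $p_0$ and $a$, but they are not given $p$ or $G$.*

*(a) Every such estimator of $\boldsymbol\beta$ satisfies*

$$\liminf_{k\to\infty}\ \sup_{\mathcal P_k}\mathbb E L(\widehat{\boldsymbol\beta})\ge\Big(1-\frac6a\Big)\min\Big\{\frac\eta{\eta+p_0},\frac12\Big\}.$$

*The same holds if $\mathbf x^{\rm T}\widehat{\boldsymbol\beta}$ is replaced in (2) by any fitted function of $\mathbf x$ that can be evaluated in polynomial time.*

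*(b) Every such estimator of $\vartheta$ satisfies*

$$\liminf_{k\to\infty}\ \sup_{\mathcal P_k}\mathbb E|\widehat\vartheta-\vartheta|\ge\Big(1-\frac6a\Big)\frac\eta{2(\eta+p_0)}.$$

*Both bounds remain valid when the suprema are restricted to the gross-error model (1).*

Table 1 collects the consequences. For example, let $\eta=p_0=0.001$ and $a=60$. With a polynomial sample size, the exhaustive estimator has risk below $0.003$ and the propensity estimator has risk below $0.03$. The lower bound in (a) is $0.45$.

**Table 1.** Order of the smallest maximum risk attainable with polynomially many observations as $k\to\infty$, for $\eta\le1/8$ and $a\ge12$. The lower bound in the last Poisson entry assumes **H**. Constants in the second row may depend on $\tau$.

| Model | Unlimited time, $p$ unknown | Polynomial time, $p$ known | Polynomial time, $p$ unknown |
|---|---|---|---|
| Poisson | $\eta$ | $\eta$ | $\min\{1,\eta/p_0\}$ |
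| log–Gamma | $\eta$ | $\eta$ | $\eta$ |

**Remark 4.2.** The theorem covers estimated propensity weights, balancing weights and doubly robust corrections, provided that they are computed in polynomial time. Part (b) is a computational counterpart of the example of Robins and Ritov [17]. The weighted proportion $n^{-1}\sum_i\delta_i\mathbf 1\{y_i>0\}/p(\mathbf x_i)$ estimates $\vartheta$ with mean absolute error at most $\eta+(np_0)^{-1/2}$. By Proposition 3.1, the data also determine $\vartheta$ to order $\eta$ when $p$ is unknown. Under **H**, that information cannot be extracted in polynomial time.

### 4.2. The least favourable distributions

We build a population with two groups. In the first, the Poisson mean is almost zero and nearly everyone responds. In the second, the mean is large and the response rate is close to $p_0$. Membership is governed by the phase of a rapidly oscillating function of a hidden projection of Gaussian factors, and the covariates are monomials in those factors. In polynomial time, the data cannot be told from a sample with responses missing completely at random in which almost all positive counts are outliers.

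Hidden periodic structure in Gaussian data comes from Bruna et al. [6], and its derivation from LWE from Gupte et al. [13]. Diakonikolas et al. [12] combined it with random frequencies and polynomial features to show that halfspaces with bounded label noise are hard to learn. We use these ideas.

Counts raise a further difficulty. A polynomial predictor can follow only finitely many oscillations, so the mean has to fade to zero in the tails. Model (1) must hold at every covariate value during this transition. Mixing the two groups does not achieve this, because a mixture of a large-mean Poisson distribution and a point mass at zero is not close to Poisson.

Our solution is to draw the count $y$ first, and then perturb the frequency by a stable variable whose Lévy exponent is proportional to $y$. When the stable index is small, all nonzero harmonics are damped by almost the same factor $S^y$, where $S$ decreases to zero in the tails. Multiplying Poisson weights by $S^y$ gives Poisson weights again. The mass that is removed reappears as contamination, of total size at most $\eta$.

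## 5. Concluding remarks

Inverse propensity weighting was proposed in [4] as a protection against bias. Under **H**, it has that role in Poisson regression: knowing the propensity lowers the worst-case bias attainable in polynomial time from order $\min\{1,\eta/p_0\}$ to order $\eta$. It gives no gain in order with unlimited computation, or in the log–Gamma model. The two models differ because Poisson distributions collapse to a point mass as the predictor tends to $-\infty$, while the log–Gamma model is a location family.

The lower bound concerns the worst case over designs and missingness mechanisms as the dimension grows. It uses means very close to zero and a propensity that oscillates rapidly. It does not apply when the propensity is known to follow a model that can be fitted efficiently. Our upper bounds assume correctly recorded covariates and do not cover bad leverage points.

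## Appendix

We will use the bound

$$d(u,u^*)\le C|u-u^*|.\tag{9}$$

In the Gamma model it holds with $C=\sqrt\tau/2$, because the Fisher information is $\tau$. In the Poisson model, a coupling gives

$$d(u,u^*)\le1-\exp(-|e^u-e^{u^*}|),\tag{10}$$

so (9) holds with $C=2a$ whenever $e^{u^*}\le a$.

**Proof of Lemma 2.1.** Put $\nu=2\eta\le1/4$. By the monotone likelihood ratio property, $d(u,u')$ increases as either argument moves away from the other. Binomial thinning shows that $d(u-h,u)$ is nondecreasing in $u$. Adding two independent copies shows that doubling both means at most doubles the distance. Hence

$$d(u-h,u)\le d(u,u+h)\le2d(u-h,u),\qquad0\le h\le\log2.\tag{11}$$

The continuous function $d(u-\log2,u)$ tends to zero as $u\to-\infty$. It is at least $1/4$ when $e^u=2\log2$, as the probabilities of zero show. Thus $u_0$ exists, $e^{u_0}\le2\log2<a$, and $\Delta$ is well defined, with $\Delta(u_0)=\log2$. By (10), $\nu\le e^u\Delta(u)$, which gives $|\Psi|\le a/\nu$. Moreover, $g=\exp(-e^{u_0}/2)$ satisfies $g\ge1/2$ and $g-g^2\le\nu$. Therefore

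$$1-\exp(-e^{u_0})=(g-g^2)(1+g)/g\le3\nu.\tag{12}$$

For $u>u^*$,

$$\mathbb E_{F_{u^*}}\psi(y,u)=\sum_{i>j}\{f(i,u)f(j,u^*)-f(j,u)f(i,u^*)\}.$$

All terms are nonnegative. Let $t$ be the last integer with $f(t,u)\le f(t,u^*)$. The terms with $i>t\ge j$ add up to $d(u,u^*)$. The case $u<u^*$ is symmetric. Since $|\psi|\le1$ and $\mathbb E_{F_u}\psi(y,u)=0$, we obtain

$$\operatorname{sign}(u-u^*)\,\mathbb E_Q\psi(y,u)\ge d(u,u^*)-\nu,\qquad|\mathbb E_Q\psi(y,u)|\le2d(u,u^*)+\nu.\tag{13}$$

Write $J$ for the left side of (3) and $d=d(u,u^*)$. We must show that $J\ge d-13\nu$.

Suppose that $u_0\le u\le u_1$. If $|u-u^*|\ge\Delta(u)$, then $d\ge\nu$ by (11), and (13) gives $J\ge d-\nu$. Otherwise, $d\le2\nu$ and $J\ge-\nu$.

Suppose that $u>u_1$. If $u-u^*\ge\Delta(u_1)$, then $J\ge1\ge d$. Otherwise, $J\ge0$ and $d\le d(u_1,u_1+\Delta(u_1))\le2\nu$.

Finally, suppose that $u<u_0$, and put $h=u_0-u+\log2$. If $u^*\ge u_0+\log2$, then $u^*-u\ge h$ and $d(u_0,u^*)\ge\nu$. By (13), (10) and (12),

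$$J\ge d(u_0,u^*)-\nu\ge d-4\nu.$$

If $u^*<u_0+\log2$, then (10) and (12) give $d\le6\nu$ and $d(u_0,u^*)\le3\nu$. When $|u-u^*|\le h$, the second part of (13) gives $J\ge-7\nu\ge d-13\nu$. When $|u-u^*|>h$, we have $u^*<u-h<u_0-\log2$, and the first part gives $J\ge0$. □

**Proof of Proposition 3.1.** Let $\mathbf b_0\in\mathcal N$ be nearest to $\boldsymbol\beta$. By (9) and **A3**, $e_0=L(\mathbf b_0)\le C/n$. Put

$$\Lambda(\mathbf b)=\int\{d(\mathbf x^{\rm T}\mathbf b_0,\mathbf x^{\rm T}\mathbf b)-2\eta\}_+\,dG(\mathbf x).$$

The function $\sigma$ has oscillation at most one, and $\int\sigma\,d(F_u-F_{u'})=d(u,u')$. Hence **A1** and **A2** give

$$\mathbb ET_n(\mathbf b_0,\mathbf b)\ge p_0\Lambda(\mathbf b)/2-e_0\qquad\text{for all }\mathbf b\in\mathcal N.$$

Let $Z=\max_{\mathbf b}|T_n(\mathbf b_0,\mathbf b)-\mathbb ET_n(\mathbf b_0,\mathbf b)|$. The summands lie in $[-1,1]$, so $\mathbb EZ\le\{2\log(2|\mathcal N|)/n\}^{1/2}$.

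We have $\min_{\mathbf b}T_n(\mathbf b_0,\mathbf b)\ge-e_0-Z$, and therefore $T_n(\widehat{\boldsymbol\beta}_{\rm E},\mathbf b_0)\ge-e_0-Z$. Since $T_n$ is antisymmetric, $p_0\Lambda(\widehat{\boldsymbol\beta}_{\rm E})/2\le2(e_0+Z)$. The result follows from $L(\widehat{\boldsymbol\beta}_{\rm E})\le e_0+2\eta+\Lambda(\widehat{\boldsymbol\beta}_{\rm E})$. □

**Proof of Proposition 3.2.** Since $p/\widetilde p^{\,2}\le1/p_0$, we have $\mathbb E\|\mathbf g_i\|^2\le K^2$. Expanding $\|\mathbf b_{i+1}-\boldsymbol\beta\|^2$ with (4) and summing over $i$ gives

$$\frac1n\sum_{i=1}^n\mathbb E\,\mathbf g_i^{\rm T}(\mathbf b_i-\boldsymbol\beta)\le\frac K{\sqrt n}.$$

The $i$th observation is independent of $\mathbf b_i$, and $1/\Gamma\le p/\widetilde p\le1$. By Lemma 2.1 and the conditional independence of $\delta$ and $y$,

$$\mathbb E\{\mathbf g_i^{\rm T}(\mathbf b_i-\boldsymbol\beta)\mid\mathbf b_i\}\ge L(\mathbf b_i)/\Gamma-26\eta.$$

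Averaging over $i$ completes the proof. □

**Proof of Proposition 3.3.** For the units with $w_i>0$, put $u_i=\mathbf x_i^{\rm T}\boldsymbol\beta$, $e_i=z_i-u_i$ and $O=\{i:|e_i|>T\}$. Since $|u_i|\le B$, clipping changes neither $O$ nor $\psi_T(e_i)$.

Let $\mathbb E'$ denote expectation given all the $(\mathbf x_i,\delta_i)$. Under this conditioning the weights are fixed and the responses are independent. By (5) and **A2**, $|\mathbb E'\psi_T(e_i)|\le2T\eta$ and $\mathbb E'\mathbf 1\{i\in O\}\le1/4$. Define

$$\mathbf W_O=\sum_{i\in O}w_i\mathbf x_i\mathbf x_i^{\rm T},\qquad\boldsymbol\xi=\sum_iw_i\{\psi_T(e_i)-\mathbb E'\psi_T(e_i)\}\mathbf x_i,\qquad\boldsymbol\Sigma=\mathbb E\boldsymbol\Sigma_n.$$

Since $\sum_iw_i^2\le2/(np_0)$, the expected squared Frobenius norms of $\mathbf W_O-\mathbb E'\mathbf W_O$ and $\boldsymbol\xi$ are at most $CB^4/(np_0)$. The same bound holds for $\boldsymbol\Sigma_n-\boldsymbol\Sigma$, and for $\sum_iw_i^*\mathbf x_i\mathbf x_i^{\rm T}-\boldsymbol\Sigma_n$, where $w_i^*=\delta_i\chi_i/\{np(\mathbf x_i)\}$. The weights $w_i^*$ are feasible in Step 1, except with probability at most $1/(np_0)$. By Chebyshev's inequality, outside an event of probability at most $Ck^2/(np_0\eta^6)$,

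$$\|\mathbf W-\boldsymbol\Sigma\|_F\le\eta^2,\qquad\mathbf W_O\preceq\tfrac14\mathbf W+\tfrac12\eta^2\mathbf I,\qquad\|\boldsymbol\xi\|\le\eta^2.\tag{14}$$

Assume (14). The point

$$\mathbf b=\boldsymbol\beta,\qquad\mathbf M=\boldsymbol\beta\boldsymbol\beta^{\rm T},\qquad s_i=\rho_T(e_i),\qquad\omega_i(t)=\mathbf 1\{i\in O\}(t-u_i)^2$$

is feasible in Step 2. Constraint (7) holds because $\omega_i(t)\ge(|e_i|-T)_+^2$ when $|t-z_i|\le T$, and (8) follows from (14).

Now take a solution of Step 2, and put

$$\mathbf N=\mathbf M-\mathbf b\boldsymbol\beta^{\rm T}-\boldsymbol\beta\mathbf b^{\rm T}+\boldsymbol\beta\boldsymbol\beta^{\rm T},\qquad V=\operatorname{tr}(\mathbf{WN}),\qquad r_i=\mathbf x_i^{\rm T}(\mathbf b-\boldsymbol\beta).$$

Then $\mathbf N\succeq(\mathbf b-\boldsymbol\beta)(\mathbf b-\boldsymbol\beta)^{\rm T}$ and $\operatorname{tr}\mathbf N\le4$. Use (6) and convexity for $i\in O$, and (7) at $t=u_i$ for $i\notin O$. This gives

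$$s_i\ge\rho_T(e_i)-\psi_T(e_i)r_i+\tfrac12\mathbf 1\{i\notin O\}\{\mathbf x_i^{\rm T}\mathbf N\mathbf x_i-\omega_i(u_i)\}.$$

By (14), and by (8) at $\mathbf v=\boldsymbol\beta$, both $\operatorname{tr}(\mathbf W_O\mathbf N)$ and $\sum_iw_i\omega_i(u_i)$ are at most $V/4+2\eta^2$. Summing with weights $w_i$ and using optimality,

$$V/4\le2\eta^2+\sum_iw_i\psi_T(e_i)r_i\le4\eta^2+2T\eta\sqrt{2V}.$$

Thus $V\le C\eta^2$, and $(\mathbf b-\boldsymbol\beta)^{\rm T}\boldsymbol\Sigma(\mathbf b-\boldsymbol\beta)\le V+4\eta^2$. Since $P(\|\mathbf x\|>B)\le\eta$, inequality (9) gives $L(\mathbf b)\le C\eta$. Outside (14), we use $L\le1$.

The feasible point above lies in a box of polynomial size. Within such a box, the argument tolerates sufficiently small inverse-polynomial errors in the objectives and constraints. The programs can therefore be solved to the required accuracy in polynomial time. □

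**Proof of Theorem 4.1.** Let $\zeta>0$ be a small constant with

$$e^{-\zeta}/(1+\eta+\zeta)\ge1-\eta.\tag{15}$$

We let $\ell\to\infty$ with $\zeta$ fixed, and let $\zeta\to0$ at the end. Constants in $O(\zeta)$ depend only on $\eta$, $p_0$ and $a$. All $o(1)$ terms are uniform in $\mathbf s$. As usual, continuous variables are simulated to as many digits as the estimator can read, and we omit the exponentially small errors that this causes.

*Step 1. A periodic mean.* For $\kappa>0$, define

$$m(\theta)=a\exp\{-\kappa(1-\cos\theta)\},\qquad c_y=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{m(\theta)^y}{y!}\,d\theta.$$

The sum $\sum_{y\ge1}c_y$ is the average of $e^m-1$. It decreases continuously from $e^a-1$ to $0$ as $\kappa$ grows. Choose $\kappa$ so that $\sum_{y\ge1}c_y=\eta$.

For $|\theta|\le\pi$, we have $1-\cos\theta\ge2\{1-\cos(\theta/2)\}$, that is, $m(\theta)\le m(\theta/2)^2/a$. Integration gives

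$$c_1\le4c_2/a\le4\eta/a.\tag{16}$$

Set

$$\varsigma=\frac\zeta{ae^a},\qquad\epsilon=\frac\varsigma2,\qquad\alpha=\frac\epsilon{2\kappa},$$

with $\zeta$ small enough that $\alpha\le1$. Let $r_0=1+\sqrt{\log\ell}$. For $\mathbf z\in\mathbb R^\ell$, write

$$\theta=2\pi r_0\,\mathbf z^{\rm T}\mathbf s,\qquad v=\mathbf z^{\rm T}\mathbf s/\sqrt\ell,\qquad S=\exp(-\varsigma|v|^\alpha),\qquad\lambda(\mathbf z)=m(\theta)S.$$

Let $D_0=N(\mathbf 0,\mathbf I_\ell)$, and denote its expectation by $\mathbb E_0$.

*Step 2. Gaussian factors with a chosen frequency.* Let $|r-r_0|\le1$. If $\mathbf z\sim D_0$, the density of $r\mathbf z\bmod\mathbb Z^\ell$ at $\mathbf u\in[0,1)^\ell$ is

$$\prod_{i=1}^\ell\Big\{1+2\sum_{j\ge1}e^{-2\pi^2j^2r^2}\cos(2\pi ju_i)\Big\},$$

which is at most $2$ for large $\ell$.

Take a sample $(\mathbf A,t)$ and put $\mathbf u=(\mathbf A+\mathbf U)/q$, with $\mathbf U$ uniform on $[0,1)^\ell$. Then $\mathbf u$ is uniform on $[0,1)^\ell$. Accept it with probability equal to half the above density, and otherwise take a new sample. After acceptance, draw $\mathbf z$ from $D_0$ conditioned on $r\mathbf z\equiv\mathbf u\bmod\mathbb Z^\ell$, which is a product of univariate discrete Gaussian distributions. Return $\mathbf z$ and $\Theta=2\pi t/q$.

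The vector $\mathbf z$ has distribution $D_0$, whatever the value of $r$. With null samples, $\Theta$ is independent of $\mathbf z$ and uniform on a grid of mesh $2\pi/q$. With LWE samples,

$$\Theta\equiv2\pi r\,\mathbf z^{\rm T}\mathbf s+e'\pmod{2\pi},\qquad\mathbb E(|e'|\mid\mathbf z)\le2\pi(\mathbb E|e|+\ell)/q=o(1),\tag{17}$$

where $e'=2\pi(e-\mathbf U^{\rm T}\mathbf s)/q$.

*Step 3. Simulating a unit.* Repeat the following procedure until a pair survives.

1. With probability $1/(1+\epsilon a)$, do the following. Draw $y$ from the Poisson distribution with mean $a$. Draw a symmetric stable variable $\xi$ with $\mathbb Ee^{iu\xi}=\exp(-y\varsigma|u|^\alpha)$, and replace it by $0$ if $|\xi|>\sqrt\ell$. Run Step 2 with $r=r_0+\xi/(2\pi\sqrt\ell)$. Keep $(\mathbf z,y)$ with probability $\{m(\Theta)/a\}^y$.
2. With the remaining probability $\epsilon a/(1+\epsilon a)$, draw $y-1$ from the Poisson distribution with mean $a$ and an independent $\mathbf z\sim D_0$. Keep this pair.
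3. If a pair was kept and $y=0$, let it survive with probability $p_0$, and set $\delta=1$. If a pair was kept and $y\ge1$, let it survive, and set $\delta=1$ with probability $p_0$ and $\delta=0$ otherwise.

The expected number of repetitions is bounded. Put $h_0=1$ and, for $y\ge1$,

$$h_y(\mathbf z)=\frac{\mathbb E\{m(\Theta)^y\mid\mathbf z,y\}}{y!}+\frac{\epsilon a^y}{(y-1)!},\qquad H=\sum_{y\ge1}h_y.$$

Here the expectation refers to item 1, before the decision to keep the pair.

Up to a common constant, the density of $(\mathbf z,y,\delta=1)$ with respect to $D_0$ and counting measure is $p_0h_y(\mathbf z)$, and that of $(\mathbf z,\delta=0)$ is $(1-p_0)H(\mathbf z)$. The *observed* unit therefore has exactly the distribution of the missing-at-random model with

$$dG\propto(p_0+H)\,dD_0,\qquad p=\frac{p_0(1+H)}{p_0+H}\ge p_0,\qquad Q_{\mathbf z}\{y\}=\frac{h_y}{1+H}.\tag{18}$$

Given $\mathbf s$, different units are independent.

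*Step 4. The response distribution under LWE.* Let $J$ be the difference of two independent Poisson variables with mean $\kappa y/2$. Then $m(\theta)^y=a^y\mathbb Ee^{iJ\theta}$, $a^yP(J=0)=y!\,c_y$ and $\mathbb E|J|\le\mathbb EJ^2=\kappa y$. For the untruncated $\xi$,

$$\mathbb E_\xi\,m(\theta+\xi v)^y=a^y\,\mathbb E\big[e^{iJ\theta}\exp(-y\varsigma|v|^\alpha|J|^\alpha)\big].$$

For every $A\ge0$, the function $w\mapsto\exp(-Ae^w)$ is 1-Lipschitz. Hence, when $J\ne0$, the last exponential differs from $S^y$ by at most $\alpha\log|J|\le\alpha|J|$. When $J=0$, it equals one. Therefore

$$\big|\mathbb E_\xi\,m(\theta+\xi v)^y-\lambda^y-(1-S^y)\,y!\,c_y\big|\le\alpha\kappa\,ya^y=\tfrac12\epsilon\,ya^y.\tag{19}$$

Two errors separate this expectation from $\mathbb E\{m(\Theta)^y\mid\mathbf z,y\}$. First, the inequality

$$P(|\xi|>2/u)\le u^{-1}\int_{-u}^u(1-\mathbb Ee^{it\xi})\,dt$$

shows that the truncation contributes at most $2\varsigma(2/\sqrt\ell)^\alpha ya^y$. Second, $2\pi r\,\mathbf z^{\rm T}\mathbf s=\theta+\xi v$, and $m^y$ has Lipschitz constant at most $\kappa ya^y$. By (17), the noise contributes $o(1)\,ya^y$. Both bounds are uniform in $\mathbf z$ and $y$.

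For large $\ell$, the total error is thus at most $\epsilon ya^y$. The second term of $h_y$ compensates for it, so that, for all $\mathbf z$ and $y\ge1$,

$$0\le h_y-\frac{\lambda^y}{y!}-(1-S^y)c_y\le\frac{2\epsilon a^y}{(y-1)!}.\tag{20}$$

Let $\bar c(v)=\sum_{y\ge1}(1-S^y)c_y$, which lies in $[0,\eta]$. Summing (20) over $y$ gives

$$0\le1+H-e^\lambda-\bar c(v)\le\zeta.\tag{21}$$

Consequently, whenever a positive function $\mu$ satisfies

$$0\le\lambda(\mathbf z)-\mu(\mathbf z)\le\zeta\qquad\text{for all }\mathbf z,\tag{22}$$

we obtain from (15) that, for all $\mathbf z$ and $y\ge0$,

$$Q_{\mathbf z}\{y\}\ge\frac{\mu^y/y!}{e^\lambda+\eta+\zeta}\ge\frac{e^{-\zeta}}{1+\eta+\zeta}\,e^{-\mu}\frac{\mu^y}{y!}\ge(1-\eta)\,e^{-\mu}\frac{\mu^y}{y!}.$$

This is the gross-error model (1), with mean $\mu$.

*Step 5. A log-linear mean.* Choose a constant $R$ with $a\exp(-\varsigma R^\alpha)\le\zeta$. There is a polynomial $P_1$, independent of $\ell$, such that

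$$P_1(v)\ge\varsigma|v|^\alpha\ \text{ on }\mathbb R,\qquad P_1(v)\le\varsigma|v|^\alpha+\zeta/(2a)\ \text{ on }[-R,R].$$

To obtain it, approximate $\varsigma|v|^\alpha+\zeta/(4a)$ within $\zeta/(8a)$ on $[-R-2,R+2]$, and add a sufficiently high even power of $v/(R+1)$.

Let $D$ be the smallest integer with $D\equiv2\pmod4$ and $D\ge12\pi r_0R\sqrt\ell$. Then $D=O(\sqrt{\ell\log\ell})$. The Taylor polynomial $P_2$ of the cosine of degree $D$ satisfies $P_2\le\cos$ on $\mathbb R$. When $|v|\le R$, we have $|\theta|\le D/6$, and so

$$\cos\theta-P_2(\theta)\le|\theta|^{D+2}/(D+2)!\le2^{-D}.$$

Define

$$\log\mu(\mathbf z)=\log a-\kappa\{1-P_2(\theta)\}-P_1(v).$$

Then $\mu\le\lambda\le a$ everywhere. For $|v|\le R$ and large $\ell$, we have $\lambda-\mu\le a\kappa2^{-D}+\zeta/2\le\zeta$. For $|v|>R$, we have $\lambda\le\zeta$. Thus (22) holds.

For large $\ell$, $\log\mu$ is a polynomial in $\mathbf z$ of degree at most $D$, and the absolute values of its coefficients add up to at most $\ell^{2D}$. Let $\mathbf x$ be $\ell^{2D}$ times the vector of all monomials in $\mathbf z$ of degree at most $D$. This map is injective and does not involve $\mathbf s$. We have $\log\mu=\mathbf x^{\rm T}\boldsymbol\beta$ with $\|\boldsymbol\beta\|\le1$. By (21), $dG/dD_0$ is bounded by a constant, so

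$$\mathbb E_G\|\mathbf x\|^2\le O(1)\,\ell^{4D}(\ell+1)^D(2D)^D\le\ell^{7D}.$$

Given $k$, take the largest $\ell$ with $\ell^{7D}\le k$, and pad $\mathbf x$ with zeros. For every $\mathbf s$, the simulated model then belongs to $\mathcal P_k$ and has the form (1). Moreover, $\log k=O(\sqrt\ell\log^{3/2}\ell)$. Hence any time polynomial in $k$ is eventually below $2^{\ell^c}$, and **H** applies to it. Our simulations have polynomial expected running time, and stopping them at a larger polynomial changes probabilities by $o(1)$.

*Step 6. The two groups.* Let $D_+$ have density $H/\mathbb E_0H$ with respect to $D_0$, and denote its expectation by $\mathbb E_+$. By (18),

$$G=(1-w)D_0+wD_+,\qquad w=\frac{\mathbb E_0H}{p_0+\mathbb E_0H}.$$

Under $D_0$, $v$ is standard normal and $\theta=2\pi r_0\sqrt\ell\,v$. Hence $(\theta\bmod2\pi,v)$ converges in distribution to a pair of independent variables, the first of them uniform. For fixed $v$, the average of $e^\lambda-1+\bar c(v)$ over $\theta$ is

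$$\sum_{y\ge1}S^yc_y+\bar c(v)=\eta.$$

By (21), it follows that

$$\mathbb E_0H=\eta+O(\zeta)+o(1),\qquad w=\frac\eta{\eta+p_0}+O(\zeta)+o(1).\tag{23}$$

In the same way, $\mathbb E_0\lambda\le c_1+o(1)$. Also,

$$\mathbb E_0\bar c(v)\le\varsigma\,\mathbb E_0|v|^\alpha\sum_yy\,c_y\le\varsigma ae^a=\zeta.$$

Put $g^*=1-e^{-\mu}$. Then $g^*\le\lambda$, while (21) and (22) give $He^{-\mu}\le e^\zeta\lambda+\bar c(v)+\zeta$. Together with (16), these bounds yield

$$\mathbb E_0g^*\le\frac{4\eta}a+o(1),\qquad\mathbb E_+g^*\ge1-\frac4a-O(\zeta)-o(1).\tag{24}$$

*Step 7. Proof of (a).* Increasing $p_0$ shrinks $\mathcal P_k$, so we may replace $p_0$ by $\max\{p_0,\eta\}$. Then $\eta/(\eta+p_0)\le1/2$.

Simulate the data and run the estimator. Let $\widehat g(\mathbf z)$ be its fitted probability of a positive count. Toss a fair coin, and draw a fresh $\mathbf z$ from $D_+$ on heads and from $D_0$ on tails. A draw from $D_+$ is obtained by repeating Step 3 until $y\ge1$. Guess heads with probability $\widehat g(\mathbf z)$, and answer 1 if the guess is right.

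With null samples, $H$ is constant and $D_+=D_0$, so the answer is 1 with probability $1/2$. With LWE samples, that probability is

$$\tfrac12+\tfrac12\mathbb E(\mathbb E_+\widehat g-\mathbb E_0\widehat g),$$

where the outer expectation includes $\mathbf s$. By **H**, $\mathbb E(\mathbb E_+\widehat g-\mathbb E_0\widehat g)=o(1)$.

The loss is at least

$$\int|\widehat g-g^*|\,dG\ge\min\{w,1-w\}\big\{(\mathbb E_+g^*-\mathbb E_0g^*)-(\mathbb E_+\widehat g-\mathbb E_0\widehat g)\big\}.$$

By (23), (24) and $4(1+\eta)<6$, its expectation is at least

$$\Big(1-\frac6a\Big)\frac\eta{\eta+p_0}-O(\zeta)-o(1).$$

Some secret attains at least this average. Letting $k\to\infty$ and then $\zeta\to0$ proves (a). The fit was used only through the evaluation of $\widehat g$, so the argument covers general fitted functions.

*Step 8. Proof of (b).* Return to the original $p_0$. With LWE samples, (23) and (24) give

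$$\vartheta\ge w\,\mathbb E_+g^*\ge\Big(1-\frac4a\Big)\frac\eta{\eta+p_0}-O(\zeta)-o(1).$$

With null samples, the $h_y$ are constants and $H\to\eta+\zeta/2$. They satisfy $h_y\ge\mu_0^y/y!$, where $\mu_0=\min\{\zeta,ae^{-2\kappa}\}$. By (15) and (18), the simulated model has the form (1) with constant mean $\mu_0$. For large $\ell$ it belongs to $\mathcal P_k$, and its value of $\vartheta$ is at most $\zeta$.

We may assume that $0\le\widehat\vartheta\le1$. Apply **H** to the algorithm that simulates the data and answers 1 with probability $\widehat\vartheta$. The expectations of $\widehat\vartheta$ in the two cases differ by $o(1)$. Hence the two mean absolute errors add up to at least

$$\Big(1-\frac4a\Big)\frac\eta{\eta+p_0}-O(\zeta)-o(1).$$

One of them is at least half of this quantity. Letting $k\to\infty$ and then $\zeta\to0$ completes the proof. □
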